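\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\st}[1]{\mathsf{#1}}

\begin{document}
\title[Undecidability and a Dichotomy for Markovian Policies]{The Validity of the Vector Bellman Equations Is Undecidable, and Markovian Policies Are Either Sufficient or Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
White's vector extension of the Bellman equations need not yield the Pareto efficient returns of deterministic Markovian policies, as Mifrani has shown. We prove that no algorithm decides whether the equations are valid at all horizons of a given stationary model, even with eleven states and two objectives. We then show that the faulty step in their derivation, that of serving two states with one Markovian policy, cannot be tested even approximately. This leads to a dichotomy covering every continuous criterion on the law of the total reward. Either randomized Markovian policies are as good as arbitrary ones in every episodic model, or no algorithm approximates their best value within a fixed error. A single inequality separates the two cases. Mean--variance, conditional value-at-risk, and all expected utilities other than the affine and exponential ones fall in the second. All models are finite and fully observed.
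\end{abstract}

\maketitle

\section{Introduction}

\citet{white} proposed a set-valued form of backward induction for finding the Pareto efficient returns of a vector-valued Markov decision process. The recursion selects one return for each successor state, and its justification takes for granted that a single Markovian policy can earn them all. \citet{mifrani} exposed this error with a two-state counterexample. He proved that the equations do hold when the dynamics are deterministic or the horizon is at most three, and that in general they describe history-dependent policies.

Two questions remain. Can these sufficient conditions be completed to an exact test? And where the equations fail, can some other procedure tell what Markovian policies achieve? For one fixed horizon, enumeration settles both. We shall prove that no exact test exists once the horizon is left free (Section 2), or in the discounted setting that White considered (Section 3). Section 3 also gives a sharp sufficient condition for that setting. For returns from two initial states, the second question has a negative answer even if very coarse approximations are accepted (Section 4). Finally, this obstruction is not peculiar to vector rewards: under any continuous criterion, one counterexample to the sufficiency of randomized Markovian policies makes their best value uncomputable (Sections 5 and 6).

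The closest earlier work is as follows. From one initial state, randomized Markovian policies attain every expected return \citep{derman}, and linear programming applies \citep{etessami,noll}. \citet{feinstein} recently derived a Bellman equation for the set of discounted return functions of such policies, and observed that returns attainable state by state may not be attainable together. Attainability by stationary deterministic policies is NP-complete \citep{chatterjee,delgrange}. \citet{mannor} proved that mean--variance optimization over Markovian policies is strongly NP-hard. Their reduction, like ours, uses the fact that histories which merge must receive the same action. \citet{marthe} determined which criteria dynamic programming can optimize exactly. Undecidability is classical when the state is hidden \citep{madani}, and is known for deterministic strategies in multi-objective stochastic games \citep{chen}. Our models have neither hidden states nor an opponent.

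We follow the notation of \citet{mifrani}. A \emph{model} has a finite state set $S$, finite action sets $A_s$, stationary rational transition probabilities $p(j|s,a)$, rewards $R(s,a)\in\mathbb Q^m$, and terminal rewards $R_N(s)\in\mathbb Q^m$ whose values do not depend on the horizon $N$. A policy is \emph{Markovian} if its choice, which may be random, depends only on the epoch and the current state. Let $P_W$ be the set of deterministic Markovian policies, and $P$ the set of deterministic policies that may depend on all past states. Write $u_t^\pi(s)$ for the expected total reward of $\pi$ from state $s$ at epoch $t$, put $V_t(s)=\{u_t^\pi(s)\mid \pi\in P_W\}$, and let $e(X)$ be the set of Pareto maximal elements of $X$. The White equations are $U_N(s)=\{R_N(s)\}$ and
\begin{equation}
U_t(s)=e\Biggl(\bigcup_{a\in A_s}\Bigl(\{R(s,a)\}\oplus\sum_{j\in S}p(j|s,a)U_{t+1}(j)\Bigr)\Biggr),\qquad t<N,
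\end{equation}
where sets are added elementwise. They are \emph{valid at horizon $N$} if $U_t(s)=e(V_t(s))$ for all $t\le N$ and $s\in S$. We say that no algorithm \emph{distinguishes} two alternatives if none answers correctly on all inputs that satisfy one of them.

\begin{theorem}\label{valid}
For models with eleven states and $m=2$, no algorithm distinguishes the following alternatives:
\begin{itemize}
\item[(i)] the White equations are valid at every horizon;
\item[(ii)] there are a state $s$, a vector $v$ and $c>0$ such that, for all large $N$, $v$ belongs to $U_1(s)$ and lies at distance at least $c$ from $V_1(s)$.
\end{itemize}
\end{theorem}

The number $c$ may be very small. With two initial states the gap becomes as wide as possible.

\begin{theorem}\label{two}
Fix $0<\varepsilon<1$. Consider models with $166$ states, two of them named $x$ and $y$, with zero running rewards and terminal rewards in $\{(0,0),(1,0),(0,1)\}$. No algorithm distinguishes the following alternatives:
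\begin{itemize}
\item[(i)] there are policies $\pi_N\in P_W$, one for each horizon, such that $u_1^{\pi_N}(x)\to(1,0)$ and $u_1^{\pi_N}(y)\to(0,1)$ as $N\to\infty$;
\item[(ii)] $\|u_1^\pi(x)-u_1^\pi(y)\|_\infty\le\varepsilon$ for every horizon and every Markovian policy $\pi$.
\end{itemize}
\end{theorem}

The general result requires a few more definitions. Fix $k,m\ge1$. A model with $k$ distinct initial states is \emph{episodic} if it has an absorbing state $\partial$ that is reachable from every state, and no state offering a nonzero reward lies on a cycle of the transition graph. Such a model is run without a horizon, and its total reward $W$ takes finitely many values. Any finite-horizon model, stationary or not, becomes episodic when the epoch is made part of the state. A policy is \emph{proper} if it reaches $\partial$ almost surely from each initial state.

A \emph{criterion} is a real function $\Phi$ on $k$-tuples of finitely supported probability laws on $\mathbb Q^m$, continuous on the tuples supported in any fixed finite set. The \emph{value} of a policy is $\Phi$ applied to the laws of $W$ from the $k$ initial states. Let
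\[
v_H\ \ge\ v_M\ \ge\ v_D
\]
be the suprema of the value over proper policies that are, respectively, arbitrary (randomized and history-dependent), Markovian, and deterministic Markovian.

We say that $\Phi$ has \emph{property} (M) if
\begin{equation}\tag{M}
\Phi(\kappa+\mu_0*L_0+\mu_1*L_1)\ \le\ \max_{0\le\theta\le1}\Phi\bigl(\kappa+(\mu_0+\mu_1)*L_\theta\bigr)
\end{equation}
for all finitely supported laws $L_0,L_1$, and all $k$-tuples $\kappa,\mu_0,\mu_1$ of finitely supported nonnegative measures such that each component of $\kappa+\mu_0+\mu_1$ has mass one. Here $L_\theta=(1-\theta)L_0+\theta L_1$, and convolution acts on each component. In words, two groups of histories that face different lotteries can be given one common mixture of those lotteries without loss.

\begin{theorem}\label{dich}
Let $\Phi$ be a criterion.
\begin{itemize}
\item[\textbf{(a)}] If \textup{(M)} holds, then $v_M=v_H$ in every episodic model. If in addition $\Phi$ is computable, this number can be computed to any prescribed accuracy.
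\item[\textbf{(b)}] If \textup{(M)} fails, let $\alpha<\beta$ be any rationals strictly between the two sides of a violated instance. There is an integer $n$ such that, for episodic models with at most $n$ states and $n$ actions per state, no algorithm distinguishes
\[
\textup{(i)}\quad v_H=v_M\ge v_D\ge\beta\qquad\text{from}\qquad\textup{(ii)}\quad v_H\ge\beta>\alpha\ge v_M .
\]
\end{itemize}
\end{theorem}

In part (a), ``computable'' means that, given a finite support, we can approximate $\Phi$ at rational arguments and find a modulus of continuity. Part (b) needs no such assumption. It implies that neither $v_M$ nor $v_D$ can be computed with error below $(\beta-\alpha)/2$, and that the equality $v_M=v_H$ is undecidable. By part (a), one finite-horizon model with $v_M<v_H$ is enough to place $\Phi$ under part (b).

\section{On the Validity of the White Equations}

We shall need the following description of what the equations compute.

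\begin{lemma}[{\citealp[Theorem 5]{mifrani}}]\label{mif}
$U_t(s)$ is the efficient subset of the set of returns of policies in $P$ from state $s$ at epoch $t$.
\end{lemma}

In this section all rewards have the form $(r,-r)$ and terminal rewards are zero. Every return is then efficient, and we record only its first component. By Lemma \ref{mif}, validity means that $P$ and $P_W$ have the same returns. By stationarity it suffices to consider $t=1$.

We reduce from the correspondence problem of \citet{post}. An instance consists of nonempty words $g_1(j),g_2(j)$ over $\{1,2\}$, for $j=1,\dots,J$, with $J\ge2$. A \emph{candidate} is a sequence of indices $w=(w_1,\dots,w_\tau)$ in which $J$ occurs last and nowhere else. It is a \emph{solution} if the concatenations $g_1(w)$ and $g_2(w)$ agree. Existence of a solution is undecidable, since the usual problem reduces to it by trying a copy of each pair in turn as pair $J$.

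Append the letter $3$ to $g_1(J)$ and $g_2(J)$. This preserves the solutions. A candidate now fails to be a solution exactly when $g_1(w)$ and $g_2(w)$ carry different letters at some position present in both.

Words will be stored in the digits of a number, as in \citet{nasu} and \citet{dube}. The process can split into three \emph{lines}. Two of them look for a discrepancy between $g_1(w)$ and $g_2(w)$, and the third writes $w$ into the return. At each step the lines send a little probability to a common state, the \emph{referee}. A Markovian referee gives all three the same answer, so any disagreement among them leaves a visible digit.

Let $\ell_i(j)=|g_i(j)|$ for $i=1,2$, let $K$ be the largest of these lengths, and put $\ell_3(j)=K$. Set $C=J+3$, choose an odd integer $B\ge 8C+1$, and write
\[
z=1/B,\qquad \zeta=z^{5K},\qquad D=\{d\in\mathbb Z\mid |d|<1/(2\zeta)\}.
\]
The states are $\st{start},\st{scan},\st{free},\st{ref},\st{fee},\partial$, the states $\st a_1,\st b_1$ of line 1, the states $\st a_2,\st b_2$ of line 2, and the state $\st a_3$ of line 3. Unspecified rewards are zero, and unassigned probability goes to the absorbing state $\partial$.
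\begin{enumerate}
\item At $\st{start}$, the action \emph{direct} leads to $\st{scan}$ with probability $1/3$. The action \emph{split} leads to each of $\st a_1,\st a_2,\st a_3$ with probability $1/3$.
\item At $\st{free}$, action $d\in D$ pays $d\zeta$ and returns to $\st{free}$ with probability $\zeta$.
\item At $\st{scan}$, action $d\in D\setminus\{J\}$ pays $d\zeta$. With probability $\zeta$ it leads to $\st{scan}$ if $1\le d<J$, and to $\st{free}$ for any other $d$.
\item Every action of line $i$ names an index $j\in\{1,\dots,J\}$. It leads to $\st{ref}$ with probability $z^i$, to $\st{fee}$ with probability $jz^i$, and to its \emph{successor}, if it has one, with probability $z^{5\ell_i(j)}$.
\item At $\st a_3$, index $j$ pays $j\zeta$. The successor is $\st a_3$ if $j<J$, and $\st{free}$ if $j=J$.
\item At $\st a_1$ and $\st a_2$, an action may carry a \emph{mark} $(p,a)$, and must do so if $j=J$. Here $1\le p\le\ell_i(j)$ and $a\in\{1,2,3\}$. On line 1, $a$ must equal the $p$th letter of $g_1(j)$, and the mark pays $az^{5p-1}$. On line 2, $a$ must differ from the $p$th letter of $g_2(j)$, and the mark pays $-az^{5p-1}$. Actions at $\st b_1$ and $\st b_2$ carry no mark. On lines 1 and 2, index $J$ has no successor. For $j<J$, the successor is $\st b_i$ after a mark and the current state otherwise.
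\item At $\st{ref}$, action $j'\in\{1,\dots,J\}$ pays $j'$. The only action at $\st{fee}$ pays $-1$.
\end{enumerate}
The listed probabilities of an action at any state other than $\st{start}$ total at most $(J+2)z<1$.

\begin{lemma}\label{others}
From every state other than $\st{start}$, the classes $P$ and $P_W$ have the same returns at every horizon.
\end{lemma}

\begin{proof}
Under a deterministic policy, the process follows one fixed sequence of states until it jumps to $\st{ref}$, $\st{fee}$ or $\partial$, and it leaves $\st{ref}$ at once. At each epoch, a state with more than one action is therefore reached by at most one history. Prescribing the action used after that history defines a policy in $P_W$ with the same return.
\end{proof}

Now start at $\st{start}$. Call epoch $t+1$ \emph{step} $t$, so that decisions are taken at steps $1,\dots,n$, where $n=N-2$. Define the \emph{score} of a policy as three times its return. Since $1/\zeta$ is odd, every element of
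\[
G_n=\{\text{integer multiples of }\zeta^n\text{ of absolute value less than }1/2\}
\]
has a unique expansion $\sum_{t=1}^n d_t\zeta^t$ with $d_t\in D$, and every such sum lies in $G_n$. We shall use the bounds
\begin{equation}\label{tails}
\Bigl|\sum_{t>\sigma}d_t\zeta^t\Bigr|\le\tfrac12\zeta^\sigma,\qquad \sum_{r>p}Cz^r\le\tfrac18z^p .
\end{equation}

\begin{lemma}\label{score}
The score of every policy in $P$ lies in $G_n$. If the policy splits, its score has the form
\begin{equation}\label{digits}
\sum_{p=1}^{5Kn}c_pz^p+\sum_{\sigma<t\le n}d_t\zeta^t,\qquad c_p\in\mathbb Z,\quad |c_p|\le C,\quad d_t\in D,
\end{equation}
where $\sigma$ is the step at which line $3$ names $J$, or $\sigma=\infty$ if it never does.
\end{lemma}

\begin{proof}
After \emph{direct}, the score is $\sum_t d_t\zeta^t$, where $d_t$ is the action at step $t$. Suppose the policy splits. Let line $i$ be still running at step $t$, and let $\lambda$ be the sum of $\ell_i$ over its earlier indices. The line then has probability $z^{5\lambda}/3$. If it names $j$, it contributes the following terms to the score:
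\begin{itemize}
\item the \emph{referee term} $(j'-j)z^{5\lambda+i}$, provided $t<n$, where $j'$ is the action taken on arrival at $\st{ref}$ from this line at step $t+1$;
\item the \emph{mark term} $\pm az^{5(\lambda+p)-1}$, if the action carries a mark $(p,a)$;
\item the \emph{display term} $j\zeta^t$, if $i=3$.
\end{itemize}
As powers of $z$, these have exponents congruent to $i$, $4$ and $0$ modulo $5$. All three exponents are at most $5Kt$, because $\lambda\le K(t-1)$. Along a line, $\lambda$ increases strictly, and there is at most one mark. Hence no two terms share an exponent, except possibly the two mark terms, which have opposite signs. Adding the rewards at $\st{free}$ gives \eqref{digits}. This is a multiple of $\zeta^n$, and by \eqref{tails} its absolute value is at most $1/8+\zeta/2<1/2$.
\end{proof}

\begin{proposition}\label{nosol}
If the instance has no solution, the White equations are valid at every horizon.
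\end{proposition}

\begin{proof}
By Lemmas \ref{mif}--\ref{score}, it suffices to obtain each $\sum_td_t\zeta^t\in G_n$ as the score of a policy in $P_W$. If no initial segment of $(d_1,\dots,d_n)$ is a candidate, choose \emph{direct} and take action $d_t$ at step $t$. The forbidden action $J$ is never needed at $\st{scan}$.

Otherwise let $w=(d_1,\dots,d_\tau)$ be a candidate. There is a position at which $g_1(w)$ has a letter $a$ and $g_2(w)$ has a different one. Split, let all three lines name $w$, and let the referee choose $w_t$ at step $t+1$. Let lines 1 and 2 both mark that position with $a$, and let $\st{free}$ supply $d_{\tau+1},\dots,d_n$. This policy is Markovian. Its referee terms vanish and its mark terms cancel, which leaves the required score.
\end{proof}

\begin{proposition}\label{sol}
Let $w$ be a solution of length $\tau$, and put $v_w=\sum_{t\le\tau}w_t\zeta^t$. For all large $n$, some policy in $P$ has score $v_w$, while the score of every policy in $P_W$ differs from $v_w$ by at least $\zeta^\tau/4$.
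\end{proposition}

\begin{proof}
For the first claim, split, let line 3 name $w$, and choose $0$ at $\st{free}$. Let line 1 name $J$ at once and mark its last letter, which is a $3$ in position $p=\ell_1(J)$. Let line 2 name the index $1$ exactly $p$ times and then $J$, marking position $p$ of its word with $a=3$. Let the referee repeat the index last named by the line from which the process arrived. This policy belongs to $P$ and has score $v_w$.

Now take a policy in $P_W$, with $n>\tau$. If it chooses \emph{direct}, then $(d_1,\dots,d_\tau)\ne w$ by rule (3). The first $\tau$ terms of its score thus differ from $v_w$ by at least $\zeta^\tau$, and \eqref{tails} gives the claim.

Suppose it splits, and put $\sigma'=\min(\sigma,\tau)$. Subtract $v_w$ from the first sum in \eqref{digits}. The new coefficients $c'_p$ still satisfy $|c'_p|\le C$. If one of them is nonzero with $p\le5K\sigma'$, take the least such $p$. By \eqref{tails}, the score differs from $v_w$ by at least
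\[
z^p-\tfrac18z^p-\tfrac12\zeta^{\sigma'}\ \ge\ \tfrac38z^p\ \ge\ \tfrac14\zeta^\tau .
\]

It remains to exclude the case where $c'_p=0$ for all $p\le5K\sigma'$. The display terms then show that line 3 agrees with $w$ for $\sigma'$ steps. Each of these two sequences ends at its first $J$, so $\sigma=\sigma'=\tau$. All referee terms of steps $1,\dots,\tau$ must also vanish. Since the policy is Markovian, the referee's action at a given step is the same for all lines, so lines 1 and 2 name $w$ as well. Each makes exactly one mark by step $\tau$, and the two mark terms must cancel. The marks therefore concern the same position and the same letter $a$. This letter appears there in $g_1(w)$ but not in $g_2(w)$, contradicting the choice of $w$.
\end{proof}

Theorem \ref{valid} follows from Propositions \ref{nosol} and \ref{sol}, with $v=(v_w/3,-v_w/3)$. Since each horizon can be checked separately, it also follows that the first horizon at which the equations fail has no computable bound in terms of the model.

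\section{Discounted Models}

White's own setting has an infinite horizon and a discount factor $\gamma\in(0,1)$. The counterpart of validity there is that $P$ and $P_W$ have the same efficient discounted returns from every state. We call this \emph{$\gamma$-validity}.

\begin{corollary}
For each fixed rational $\gamma\in(0,1)$, $\gamma$-validity is undecidable for models with eleven states and two objectives.
\end{corollary}

\begin{proof}
In Section 2, take $B$ so large that $(J+2)z\le\gamma$, and divide by $\gamma$ every listed probability except those at $\st{start}$. The discounted return from $\st{start}$ is then $\gamma/3$ times the score. The preceding proofs apply with $n=\infty$ and $G_\infty=[-1/2,1/2]$. Indeed, every point of this interval has an expansion with digits in $D$, the bounds \eqref{tails} hold for infinite sums, and uniqueness was used only for the first $\tau$ digits.
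\end{proof}

Only sufficient conditions can therefore be hoped for. The next one places no restriction on randomness in the dynamics. It adapts the greedy argument that removes public randomization from repeated games \citep{sorin,fudenberg}. Let $\nu(s)$ be the minimum, over all policies, of the expected discounted number of visits to $s$ when the process starts at $s$.

\begin{proposition}\label{patient}
Suppose $\nu(s)\ge\min(m,|A_s|)$ for all $s$. Then, from any initial law, every return that is efficient among arbitrary policies is earned by a policy in $P_W$. In particular, the model is $\gamma$-valid.
\end{proposition}

\begin{proof}
The discounted state--action frequencies of all policies with initial law $\mu$ form the polytope
\[
X(\mu)=\Bigl\{x\ge0\ \Bigm|\ \sum_ax(j,a)=\mu(j)+\gamma\sum_{s,a}p(j|s,a)x(s,a)\ \text{ for all }j\Bigr\},
\]
and the return is $\sum_{s,a}x(s,a)R(s,a)$ \citep[Chapter 3]{altman}. Let $v$ be efficient, and let $x$ be a vertex of the set of points of $X(\mu)$ with return $v$.

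A standard count shows that $x$ uses at most $m$ actions in each state. Otherwise, the solutions of the homogeneous equations supported within the support of $x$ form a space of dimension at least $m$, since only visited states impose a constraint. The return map is injective on this space because $x$ is a vertex. It is therefore onto $\mathbb R^m$, and $v$ is not efficient.

Since $\sum_ax(s,a)\ge\mu(s)\nu(s)$, each state has an action $d(s)$ with $x(s,d(s))\ge\mu(s)$. Put
\[
x'(s,a)=\gamma^{-1}\bigl(x(s,a)-\mu(s)\mathbf 1_{a=d(s)}\bigr),\qquad \mu'(j)=\sum_s\mu(s)p(j|s,d(s)).
\]
Substitution gives $x'\in X(\mu')$, and the support of $x'$ is contained in that of $x$. The step can thus be repeated. After $t$ repetitions the remainder has total mass $\gamma^t/(1-\gamma)$, so the resulting sequence of decision rules has frequencies $x$. Finally, every return is dominated by an efficient one, by compactness, so $P$ and $P_W$ have the same efficient returns.
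\end{proof}

The constant $m$ cannot be lowered. Let the process pass through one of $m$ equally likely states into an absorbing state whose $m$ actions pay the unit vectors. A policy in $P$ earns an efficient return with equal components. No policy in $P_W$ does so when $\nu=1/(1-\gamma)<m$, because the first action already takes more than its share.

\section{One Markovian Policy for Two Initial States}

We now build a model through which a Markovian policy can carry one bit of information precisely when an undecidable question has a positive answer. A \emph{probabilistic automaton} has a rational initial law $\iota$, a rational stochastic matrix for each letter, and a set of accepting states. Let $f(w)$ be the probability that it accepts the word $w$.

\begin{lemma}[{\citealp{claus}, in the form given by \citealp[Theorem 5]{rote}}]\label{pfa}
For probabilistic automata with nine states and five letters, it is undecidable whether $f(w)>1/9$ for some $w$.
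\end{lemma}

Add an absorbing accepting state with initial probability $7/16$, and scale the old initial law by $9/16$. We obtain automata with ten states and five letters, in which $\iota$ gives positive mass to an accepting state. Call such an automaton \emph{live} if $f(w)>1/2$ for some $w$. By Lemma \ref{pfa}, liveness is undecidable.

We first widen the gap by repetition, a device due to \citet{freivalds} and developed by \citet{condon} and \citet{gimbert}. Let $Q$ consist of two copies of the state set, labeled $+$ and $-$, so that $|Q|=20$. A state of $Q$ is \emph{good} if it is accepting and in copy $+$, or non-accepting and in copy $-$. Fix a rational $\eta\in(0,1)$. The initial law $\iota'$ is $\eta\iota$ on copy $+$ and $(1-\eta)\iota$ on copy $-$. The five old letters act within each copy, and there are two new ones:
\begin{itemize}
\item the letter $\$$ restarts a good state according to $\iota$ in its own copy;
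\item the letter $\#$ turns a good state into \emph{success} in copy $+$, and into \emph{failure} in copy $-$.
\end{itemize}
Both new letters \emph{abort} the run if the state is not good. On $u=w_1\$w_2\$\cdots\$w_r\#$, the probabilities of success and failure are
\[
p^+(u)=\eta\prod_{i=1}^rf(w_i),\qquad p^-(u)=(1-\eta)\prod_{i=1}^r\bigl(1-f(w_i)\bigr).
\]
If the automaton is live, repeating one word makes $p^+/(p^++p^-)$ arbitrarily close to $1$. If it is not, then
\begin{equation}\label{ratio}
p^+(u)\le\eta\bigl(p^+(u)+p^-(u)\bigr)\qquad\text{for all such }u.
\end{equation}

The difficulty is that a decision maker sees the state, and could feed different letters to different states of $Q$. We discourage this by making the trajectories from the second initial state occupy the passages for all letters but one.

The \emph{channel} has states $x,x',y,o$, absorbing \emph{exits} $o_0,o_1$, the states of $Q$, and a \emph{gate} $(q,b)$ for each $q\in Q$ and each of the seven letters $b$. This makes $6+20+140=166$ states. At $o$, the decision maker chooses between $o_0$ and $o_1$. Until then, time is divided into \emph{rounds} of two epochs. The first epoch of a round is as follows.
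\begin{enumerate}
\item From $x$ the process moves to $x'$.
\item At $q\in Q$ a letter $b$ is chosen, and the process moves to the gate $(q,b)$.
\item At $y$ a letter $b$ is chosen, and the process moves to one of the $120$ gates $(q,b')$ with $b'\ne b$, uniformly at random.
\end{enumerate}
In the second epoch, after the action has been chosen, a coin is tossed that shows heads with probability $\eta$.
\begin{enumerate}
\setcounter{enumi}{3}
\item At $x'$, the action \emph{idle} leads to $x$. The action \emph{launch} leads to $x$ on tails, and to a state of $Q$ drawn from $\iota'$ on heads.
\item At the gate $(q,b)$, the action \emph{back} leads to $y$. The action \emph{pass} leads to $x$ on tails. On heads it applies the letter $b$ to $q$, and leads to the resulting state of $Q$, to $o$ on success, to $y$ on failure, or to $x$ on an abort.
\end{enumerate}
The stationary rule ``launch, choose $\#$, pass'' reaches $o$ almost surely from every state other than an exit. Thus $x$ alone, or $y$ alone, can be sent to either exit with probability one.

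\begin{proposition}\label{live}
Suppose the automaton is live, and let $\xi>0$. Some deterministic Markovian policy reaches an exit almost surely from both $x$ and $y$, reaches $o_0$ from $x$ with probability at least $1-\xi$, and reaches $o_1$ from $y$ with probability $1$.
\end{proposition}

\begin{proof}
Choose $u$ with $p^+(u)>0$ and $p^+(u)/(p^+(u)+p^-(u))>1-\xi$. A \emph{cycle} lasts $|u|+1$ rounds. In its first round, $x'$ launches and every gate chooses \emph{back}. There follows one round for each letter $b$ of $u$. In that round $x'$ idles, $y$ and all states of $Q$ choose $b$, the gates with letter $b$ pass, and the other gates choose \emph{back}.

A cycle takes $y$ to $y$. It takes $x$ to $o$ with probability $\eta^{|u|+1}p^+(u)$, to $y$ with probability $\eta^{|u|+1}p^-(u)$, and otherwise to $x$. After sufficiently many cycles, $o$ has therefore been reached from $x$ with probability at least $1-\xi$, and it has not been reached from $y$. Send all these arrivals to $o_0$. Then switch to the stationary rule above, and send all later arrivals to $o_1$.
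\end{proof}

\begin{proposition}\label{dead}
Suppose the automaton is not live. Under any Markovian policy, the processes started at $x$ and $y$ can be coupled so that, with probability at least $1-244\eta$, either they enter the same exit at the same epoch or neither enters an exit.
\end{proposition}

\begin{proof}
Let $b_n$ be a letter chosen with the largest probability at $y$ in round $n$. Let $\rho_n$ be the probability that a process beginning round $n$ at $y$ chooses \emph{pass} in that round. Any letter $b\ne b_n$ is chosen at $y$ with probability at most $1/2$, so each gate $(q,b)$ is reached from $y$ with probability at least $1/240$. Consequently,
\begin{equation}\label{gate}
\text{in round $n$, a gate $(q,b)$ with $b\ne b_n$ passes with probability at most }240\rho_n .
\end{equation}

Run independent processes $X$ from $x$ and $Y$ from $y$. Give each its own coin in every round, whether or not the coin is used. Let $T\le\infty$ be the first round in which $Y$ passes. Then $Y$ begins every round $n\le T$ at $y$, and $\Pr(T=n)=\rho_n\Pr(T\ge n)$. Say that $X$ \emph{trespasses} in round $n$ if it passes a gate with a letter other than $b_n$ and tosses heads. We bound the probabilities of three events.

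Let $E_1$ be the event that $X$ trespasses in some round $n\le T$. By \eqref{gate} and independence,
\[
\Pr(E_1)\le\sum_n240\,\eta\,\rho_n\Pr(T\ge n)\le240\eta .
\]

Let $E_2$ be the event that $X$ reaches $o$ without having visited $y$ or trespassed. Consider an auxiliary process $\widetilde X$ that starts at $x$ and launches with the probabilities of the given policy. When in $Q$ in round $n$, it always chooses $b_n$ and passes. It is stopped at $y$ or $o$. Let $X$ and $\widetilde X$ share their launch decisions, coins and automaton transitions. They agree at the end of each round until $X$ visits $y$ or trespasses. Indeed, if $X$ passes a wrong gate and tosses tails, both move to $x$. Hence $\Pr(E_2)$ is at most the probability that $\widetilde X$ stops at $o$.

Let $\lambda_n$ be the probability that $\widetilde X$ launches in round $n$ and tosses heads. Let $u_n$ be the word $b_{n+1}b_{n+2}\cdots$ up to and including its first $\#$. If there is no such $\#$, the run launched in round $n$ reaches neither $o$ nor $y$, and we omit $n$. Otherwise that run ends at $o$ or at $y$ with respective probabilities $\lambda_n\eta^{|u_n|}p^{+}(u_n)$ and $\lambda_n\eta^{|u_n|}p^{-}(u_n)$. All these events are disjoint, so \eqref{ratio} yields
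\[
\Pr(E_2)\le\sum_n\lambda_n\eta^{|u_n|}p^+(u_n)\le\eta\sum_n\lambda_n\eta^{|u_n|}\bigl(p^+(u_n)+p^-(u_n)\bigr)\le\eta .
\]

Let $E_3$ be the event that $T<\infty$ and heads is tossed by $X$ in round $T-1$ or $T$, or by $Y$ in round $T$. The event $\{T=n\}$ is independent of the coins of $X$ and of the $n$th coin of $Y$. Thus $\Pr(E_3)\le3\eta$.

Suppose that none of the three events occurs. If $X$ begins some round $n\le T$ at $y$, the two processes meet there, and neither has visited $o$. Otherwise, since $E_1$ and $E_2$ fail, $X$ does not reach $o$ in any round before $T$. If $T=\infty$, neither process ever reaches $o$. If $T<\infty$, then $X$ begins round $T$ at $x$, because being in $Q$ would require heads in round $T-1$. Both coins show tails in round $T$, so the processes meet at $x$ when that round ends.

Finally, let $Y$ follow $X$ from their first meeting onward. The policy is Markovian, so this does not change the law of $Y$. The resulting coupling has the required property.
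\end{proof}

\begin{proof}[Proof of Theorem \ref{two}]
Take the channel with a rational $\eta\le\varepsilon/244$. Give $o_0$ the terminal reward $(1,0)$, give $o_1$ the terminal reward $(0,1)$, and set all other rewards to zero. If the automaton is live, truncating the policies of Proposition \ref{live}, with $\xi\to0$ slowly enough as $N\to\infty$, gives (i). If it is not, Proposition \ref{dead} gives (ii).
\end{proof}

The coupling preserves the time of exit. If the reward is instead paid once, on entering an exit, the bound in (ii) holds for every discount factor, while the two returns in (i) are approached as $\gamma\to1$. The set of return functions studied by \citet{feinstein} thus admits no effective approximation in the limit $\gamma\to1$.

\section{On (M) as the Dividing Line Between Sufficiency and Uncomputability}

Property (M) concerns a single merger of two groups of histories. If it holds, it can be applied repeatedly until no dependence on the past is left. If it fails, we place the channel at the offending merger.

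\begin{proof}[Proof of Theorem \ref{dich}(a)]
In each state other than $\partial$, choose an action that shortens the graph distance to $\partial$ with positive probability. The resulting stationary rule $d^*$ reaches $\partial$ almost surely from every state. If a proper policy is made to switch to $d^*$ at epoch $n$, the laws of $W$ converge to the original ones as $n\to\infty$. By continuity of $\Phi$, it suffices to consider a policy that follows $d^*$ from some epoch $n$ onward.

We make this policy Markovian at epochs $t=1,\dots,n-1$ in turn, without lowering its value. Fix $t$ and a state $s$. Each of the finitely many histories that end in $s$ at epoch $t$ determines a \emph{continuation}, namely the policy followed from then on. Group these histories by continuation, and suppose there are at least two groups. Select two, numbered $0$ and $1$.

Let $L_i$ be the law of the reward collected from epoch $t$ onward under the continuation of group $i$. For each initial state, take the law of the reward collected before epoch $t$, restricted to the event that the history lies in group $i$. These measures form a $k$-tuple $\mu_i$. Let $\kappa$ consist of the laws of $W$ restricted to the remaining trajectories. The value of the policy is then the left side of (M).

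Let $\theta$ attain the maximum on the right side. Give both groups the continuation that follows continuation $1$ with probability $\theta$, and continuation $0$ otherwise. By conditioning on the history from epoch $t$ onward, this mixture can be written as one randomized policy \citep{kuhn}, and it still follows $d^*$ from epoch $n$. The value has not decreased, and there are fewer groups.

Repeating this for every $s$ makes the decision at epoch $t$ depend on the state alone, and leaves earlier decisions unchanged. After epoch $n-1$ has been treated, the policy is Markovian and proper. Hence $v_M=v_H$.

To compute $v_H$, add the accumulated reward to the state. This gives a finite model in which every state can reach one of the absorbing states $(\partial,w)$. In such a model, the vectors $(r_w)$ for which some policy reaches each $(\partial,w)$ with probability at least $r_w$ form the projection of an explicit rational polyhedron \citep[Theorem 3.2]{etessami}. The probability vectors among them are exactly the laws of $W$ under proper policies. A history-dependent policy can treat the initial states separately, so the attainable $k$-tuples form a product of computable rational polytopes. The maximum of a computable function on this set can be found to any accuracy.
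\end{proof}

\begin{proof}[Proof of Theorem \ref{dich}(b)]
Both sides of (M) are continuous in the masses of the measures involved. We may therefore take these masses rational, keeping $\alpha$ and $\beta$ strictly between the two sides. Denote the components of a $k$-tuple by superscripts. Let $H$ be the set of triples $h=(l,i,w)$ with $\mu_i^l(w)>0$. For $\vartheta\in[0,1]^H$, let $\Psi(\vartheta)$ be the value of $\Phi$ at the tuple with $l$th component
\[
\kappa^l+\sum_{i,w\,:\,(l,i,w)\in H}\mu_i^l(w)\,\delta_w*L_{\vartheta_{(l,i,w)}},
\]
where $\delta_w$ is the unit mass at $w$. The function $\Psi$ is continuous. It exceeds $\beta$ at the point $\vartheta^*$ given by $\vartheta^*_{(l,i,w)}=i$, and it is less than $\alpha$ when all coordinates are equal. By compactness, there is a rational $\varepsilon\in(0,1)$ such that
\begin{equation}\label{diag}
\max_h\vartheta_h-\min_h\vartheta_h\le\varepsilon\quad\Longrightarrow\quad\Psi(\vartheta)\le\alpha .
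\end{equation}

Given an automaton, form its channel with $\eta=\varepsilon/244$ and extend it as follows.
\begin{enumerate}
\item From the $l$th initial state, move to a state $h=(l,i,w)$ with probability $\mu_i^l(w)$, and to a state $[w]$ with probability $\kappa^l(w)$.
\item At $h=(l,i,w)$, collect $w$ and choose between moving to $x$ and moving to $y$.
\item From the exit $o_i$, which is no longer absorbing, move to $[w]$ with probability $L_i(w)$.
\item At $[w]$, collect $w$ and move to $\partial$.
\end{enumerate}
This model is episodic, and its numbers of states and actions do not depend on the automaton. A proper policy has value $\Psi(\vartheta)$, where $\vartheta_h$ is its conditional probability of leaving through $o_1$ given a visit to $h$. A history-dependent policy can reach $o$ almost surely and then consult $h$, so it can realize any $\vartheta$. Thus $v_H=\max\Psi\ge\beta$.

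Every trajectory that enters the channel does so at epoch $3$. Under a Markovian policy, each $\vartheta_h$ is therefore a convex combination of the same two numbers, namely the probabilities of reaching $o_1$ from $x$ and from $y$ at that epoch. If the automaton is not live, these differ by at most $\varepsilon$, by Proposition \ref{dead}. Then \eqref{diag} gives $v_M\le\alpha$, which is (ii).

If the automaton is live, fix any $\vartheta$. Choose $y$ at $h$ with probability $\vartheta_h$, and use the policy of Proposition \ref{live} in the channel. The value tends to $\Psi(\vartheta)$ as $\xi\to0$, so $v_M=v_H$. For $\vartheta=\vartheta^*$ the policy is deterministic, so $v_D\ge\beta$. This is (i). An algorithm distinguishing (i) from (ii) would thus decide liveness, contrary to Lemma \ref{pfa}.
\end{proof}

\section{Examples}

Theorem \ref{dich} reduces the classification of a criterion to one inequality. We carry this out for some standard criteria, taking $k=1$ unless stated otherwise.

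\emph{Expected vector rewards.} Any continuous function of $\mathbb E W$ has property (M). It suffices to take for $\theta$ the share of $\mu_1$ in the mass of $\mu_0+\mu_1$, which preserves the expectation. This is why Theorem \ref{valid}, which concerns deterministic policies, needed a separate proof.

For $k=m=2$, let $\Phi$ be the smallest of the four expected components. Take $\kappa=0$, $\mu_0=(\delta_{(0,1)},0)$, $\mu_1=(0,\delta_{(1,0)})$, $L_0=\delta_{(1,0)}$ and $L_1=\delta_{(0,1)}$. The two sides of (M) are $1$ and $1/2$. Hence it is undecidable, even approximately, whether one Markovian policy meets two expected-reward constraints from each of two initial states.

\emph{Expected utility.} Let $\Phi=\mathbb E\,\varphi(W)$ for an arbitrary function $\varphi:\mathbb Q^m\to\mathbb R$. The functional equation in the next proof is the classical one of \citet{pfanzagl}.

\begin{corollary}
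If $\varphi$ is affine, or of the form $a+b\exp\langle\lambda,\cdot\rangle$, then part \textup{(a)} of Theorem \ref{dich} applies. For every other $\varphi$, part \textup{(b)} applies.
\end{corollary}

\begin{proof}
For the two listed forms, each translate of $\varphi$ is a positive affine transform of $\varphi$. The better of $L_0$ and $L_1$ is then better after every accumulated reward, so (M) holds.

Conversely, assume (M), with $\varphi$ nonconstant and $\varphi(0)=0$. On finitely supported signed measures of total mass zero, consider the nonzero linear functionals $I_v(\chi)=\int\varphi(v+w)\,\chi(dw)$. Every such $\chi$ is a multiple of a difference of two laws. Applying (M) with $\kappa=0$, $\mu_0=\delta_0/2$ and $\mu_1=\delta_v/2$ shows that $I_0$ and $I_v$ never have strictly opposite signs. Hence $I_v=A(v)I_0$ with $A(v)>0$, that is,
\[
\varphi(v+w)=\varphi(v)+A(v)\varphi(w).
\]
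Exchanging $v$ and $w$ gives $(A(v)-1)\varphi(w)=(A(w)-1)\varphi(v)$, so $A=1+c\varphi$ for a constant $c$. If $c=0$, then $\varphi$ is additive, and hence linear on $\mathbb Q^m$. Otherwise $A(v+w)=A(v)A(w)$, so $\log A$ is linear and $\varphi=(A-1)/c$ is exponential.
\end{proof}

In particular, part (b) covers the probability that a scalar total reward reaches a threshold.

\emph{Mean and variance.} Let $\Phi=\mathbb EW-\lambda\operatorname{Var}W$ with $\lambda>0$. For a rational $c>0$, take $\kappa=0$, $\mu_0=\delta_0/2$, $\mu_1=\delta_c/2$, $L_0=\delta_c$ and $L_1=\delta_0$. The left side of (M) is $c$, and the right side is at most $3c/2-\lambda c^2/4$. The violation is unbounded in $c$, so $v_M$ cannot be approximated within any additive constant.

\emph{Conditional value-at-risk.} Let $\Phi$ be the mean of the worst fraction $\tau\in(0,1)$ of outcomes. Choose $\omega>0$ with $2\omega<\min(\tau,1-\tau)$, and take
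\[
\kappa=(1-2\omega)\delta_0,\quad\mu_0=\omega\delta_0,\quad\mu_1=\omega\delta_{-2},\quad L_0=\delta_0,\quad L_1=\tfrac12(\delta_{-1}+\delta_2).
\]
Every law appearing in (M) has $\tau$-quantile zero, so $\Phi=\mathbb E\min(W,0)/\tau$ on these laws. The left side is $-3\omega/(2\tau)$ and the right side is $-2\omega/\tau$. Part (b) therefore applies at every level $\tau$.

\section{Conclusion}

No decidable condition characterizes the stationary models for which the White equations are valid at all horizons. The step at which White's argument fails, combining returns from different states in one Markovian policy, is undecidable even approximately. For a general computable criterion, the best randomized Markovian value can be computed exactly when the Markovian restriction never costs anything. Enlarging the policy space, as \citet{mifrani} did, thus has a further justification: the optimum over all policies remains computable for criteria whose optimum over Markovian policies is not.

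Three limits of these results should be noted. They concern free or infinite horizons. Theorems \ref{two} and \ref{dich} rely on the ability to wait at no cost; with a fixed discount factor, expected returns can be approximated by truncation. Discontinuous criteria, such as quantiles, are not covered. We also leave open a question that lies between Theorems \ref{valid} and \ref{two}: can the absorption probabilities attainable by deterministic Markovian policies from a \emph{single} initial state be effectively approximated?

\begin{thebibliography}{99}

\bibitem[Altman(1999)]{altman}
Altman, E. (1999). \emph{Constrained Markov Decision Processes}. Chapman \& Hall/CRC.

\bibitem[Chatterjee et~al.(2006)]{chatterjee}
Chatterjee, K., Majumdar, R., \& Henzinger, T. A. (2006). Markov decision processes with multiple objectives. In \emph{STACS 2006}, 325--336.

\bibitem[Chen et~al.(2013)]{chen}
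Chen, T., Forejt, V., Kwiatkowska, M., Simaitis, A., \& Wiltsche, C. (2013). On stochastic games with multiple objectives. In \emph{MFCS 2013}, 266--277.

\bibitem[Claus(1981)]{claus}
Claus, V. (1981). The $(n,k)$-bounded emptiness-problem for probabilistic acceptors and related problems. \emph{Acta Informatica}, 16, 139--160.

\bibitem[Condon and Lipton(1989)]{condon}
Condon, A., \& Lipton, R. J. (1989). On the complexity of space bounded interactive proofs. In \emph{FOCS 1989}, 462--467.

\bibitem[Delgrange et~al.(2020)]{delgrange}
Delgrange, F., Katoen, J.-P., Quatmann, T., \& Randour, M. (2020). Simple strategies in multi-objective MDPs. In \emph{TACAS 2020}. arXiv:1910.11024.

\bibitem[Derman and Strauch(1966)]{derman}
Derman, C., \& Strauch, R. E. (1966). A note on memoryless rules for controlling sequential control processes. \emph{Ann. Math. Statist.}, 37, 276--278.

\bibitem[Dube(1993)]{dube}
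Dube, S. (1993). Undecidable problems in fractal geometry. \emph{Complex Systems}, 7, 423--444.

\bibitem[Etessami et~al.(2008)]{etessami}
Etessami, K., Kwiatkowska, M., Vardi, M. Y., \& Yannakakis, M. (2008). Multi-objective model checking of Markov decision processes. \emph{Log. Methods Comput. Sci.}, 4(4).

\bibitem[Feinstein et~al.(2026)]{feinstein}
Feinstein, Z., Kov\'a\v{c}ov\'a, G., Neufeld, A., \& Rudloff, B. (2026). Multi-objective Markov decision process: Set-valued Bellman's principle and fixed point perspective. arXiv:2611.12663.

\bibitem[Freivalds(1981)]{freivalds}
Freivalds, R. (1981). Probabilistic two-way machines. In \emph{MFCS 1981}, 33--45.

\bibitem[Fudenberg and Maskin(1991)]{fudenberg}
Fudenberg, D., \& Maskin, E. (1991). On the dispensability of public randomization in discounted repeated games. \emph{J. Econom. Theory}, 53, 428--438.

\bibitem[Gimbert and Oualhadj(2010)]{gimbert}
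Gimbert, H., \& Oualhadj, Y. (2010). Probabilistic automata on finite words: Decidable and undecidable problems. In \emph{ICALP 2010}, 527--538.

\bibitem[Kuhn(1953)]{kuhn}
Kuhn, H. W. (1953). Extensive games and the problem of information. In \emph{Contributions to the Theory of Games II}, 193--216. Princeton University Press.

\bibitem[Madani et~al.(2003)]{madani}
Madani, O., Hanks, S., \& Condon, A. (2003). On the undecidability of probabilistic planning and related stochastic optimization problems. \emph{Artificial Intelligence}, 147, 5--34.

\bibitem[Mannor and Tsitsiklis(2011)]{mannor}
Mannor, S., \& Tsitsiklis, J. N. (2011). Mean-variance optimization in Markov decision processes. arXiv:1104.5601.

\bibitem[Marthe et~al.(2023)]{marthe}
Marthe, A., Garivier, A., \& Vernade, C. (2023). Beyond average return in Markov decision processes. In \emph{NeurIPS 2023}. arXiv:2310.20266.

\bibitem[Mifrani(2023)]{mifrani}
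Mifrani, A. (2023). A counterexample and a corrective to the vector extension of the Bellman equations of a Markov decision process. arXiv:2306.16937.

\bibitem[Mifrani and Noll(2025)]{noll}
Mifrani, A., \& Noll, D. (2025). Linear programming for finite-horizon vector-valued Markov decision processes. arXiv:2502.13697.

\bibitem[Nasu and Honda(1969)]{nasu}
Nasu, M., \& Honda, N. (1969). Mappings induced by PGSM-mappings and some recursively unsolvable problems of finite probabilistic automata. \emph{Information and Control}, 15, 250--273.

\bibitem[Pfanzagl(1959)]{pfanzagl}
Pfanzagl, J. (1959). A general theory of measurement: Applications to utility. \emph{Naval Res. Logist. Quart.}, 6, 283--294.

\bibitem[Post(1946)]{post}
Post, E. L. (1946). A variant of a recursively unsolvable problem. \emph{Bull. Amer. Math. Soc.}, 52, 264--268.

\bibitem[Rote(2024)]{rote}
Rote, G. (2024). Probabilistic finite automaton emptiness is undecidable. arXiv:2405.03035, version of June 2024.

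\bibitem[Sorin(1986)]{sorin}
Sorin, S. (1986). On repeated games with complete information. \emph{Math. Oper. Res.}, 11, 147--160.

\bibitem[White(1982)]{white}
White, D. J. (1982). Multi-objective infinite-horizon discounted Markov decision processes. \emph{J. Math. Anal. Appl.}, 89, 639--647.

\end{thebibliography}

\end{document}
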